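# A Short Proof of the Matroid Weight-Splitting Theorem

Claude

*Autonomous unpublished manuscript*

Let $M_1=(S,\mathcal I_1)$ and $M_2=(S,\mathcal I_2)$ be matroids on a finite nonempty set $S$, and let $s$ be any real weight function on $S$. How can one certify that a $k$-element common independent set is as heavy as possible?

Edmonds [1] answered this with a linear programming min–max theorem. Frank [3] showed that one can always write $s=s_1+s_2$ so that the set is optimal for $s_1$ in $M_1$ alone and for $s_2$ in $M_2$ alone, with $s_1,s_2$ integral if $s$ is. His proof is an augmenting path algorithm resting on a lemma about simultaneous exchanges. The polyhedral proofs use the duality theorem and uncrossing, followed by total unimodularity [11, Section 41.4] or by a count of tight constraints [8]. The shortest earlier proof I know is a later one of Frank [4], which I describe from memory. It takes a best splitting, forms the two matroids of maximum-weight bases, and applies Edmonds' cardinality intersection theorem to them.

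This note proves Frank's theorem, for real and for integer weights, without any of these tools. In particular, the cardinality theorem is a consequence here and not an ingredient. The other theorems and corollaries of [3] are derived afterwards. The proof is one of existence, and no running time is claimed.

The idea is to perturb $s$ so that distinct sets have distinct weights, and to choose a best splitting with as few ties as possible. Adjusting the splitting at one element shows that any element on which the two matroids disagree is tied with another such element in each matroid. These ties close up into a cycle, which yields two sets of equal weight.

Besides the basic notions of matroid theory, the proof uses one outside fact: *a linear function bounded below on a nonempty polyhedron attains its minimum* (see, for example, [10]).

We keep the notation of [3]. Thus $s(X)=\sum_{e\in X}s(e)$, and a member of a family is *$s$-maximal* if no member has larger weight. The family of $k$-element members of $\mathcal I$ is $\mathcal I^k$, and $\mathcal I_{12}^k=\mathcal I_1^k\cap\mathcal I_2^k$. The rank function of $M_i$ is $r_i$, and $\oplus$ is symmetric difference.

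Matroids enter the proof only through the following form of the greedy theorem [2, 5].

**Lemma 1.** *Let $(S,\mathcal I)$ be a matroid with rank function $r$ and $\mathcal I^k\ne\varnothing$. Let a weight function $w$ take the values $a_1>\dots>a_m$, with level sets $L_j=\{e:w(e)\ge a_j\}$. A set $A\in\mathcal I^k$ is $w$-maximal in $\mathcal I^k$ if and only if $|A\cap L_j|=\min(k,r(L_j))$ for every $j$. Consequently, within $\mathcal I^k$:*

(a) *if $A,A'$ are $w$-maximal and $e\in A-A'$, then $w(f)=w(e)$ for some $f\in A'-A$;*

(b) *a $w$-maximal set is also $\lfloor w\rfloor$-maximal and $\lceil w\rceil$-maximal.*

*Proof.* Every $A\in\mathcal I^k$ satisfies $|A\cap L_j|\le\min(k,r(L_j))$ and

$$w(A)=ka_m+\sum_{j<m}(a_j-a_{j+1})\,|A\cap L_j|.\tag{1}$$

Choose a basis of $L_1$, extend it to a basis of $L_2$, and so on. The first $k$ elements chosen attain all the upper bounds at once, which proves the criterion. By the criterion, $A$ and $A'$ in (a) have equally many elements of each weight, and (a) follows. For (b), every level set of $\lfloor w\rfloor$ or $\lceil w\rceil$ is a level set of $w$. □

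Fix $k$ with $\mathcal I_{12}^k\neq\varnothing$, and let $\mu(s)$ be the largest weight of a member of $\mathcal I_{12}^k$. A *splitting* of $s$ consists of real functions $s_1,s_2$ with $s_1+s_2=s$. It gives each *pair* $(A,B)\in\mathcal I_1^k\times\mathcal I_2^k$ the *value* $s_1(A)+s_2(B)$. Call the largest value the *height* of the splitting, and call the pairs attaining it *best*. So $(A,B)$ is best exactly when $A$ is $s_1$-maximal in $\mathcal I_1^k$ and $B$ is $s_2$-maximal in $\mathcal I_2^k$.

A pair $(I,I)$ has value $s(I)$, so every height is at least $\mu(s)$. There is a least height $h(s)$, since finding it means minimizing $z$ subject to the finitely many linear inequalities $z\ge s_1(A)+s(B)-s_1(B)$ in $z$ and $s_1$.

**Lemma 2.** $h(s)=\mu(s)$.

*Proof.* Replacing $s$ by $s'$ changes each side by at most $\sum_e|s'(e)-s(e)|$; for $h$, add $s'-s$ to $s_1$. By continuity it therefore suffices to treat $s$ outside any finite union of hyperplanes. So we may assume that

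$$s(X)\ne s(Y)\quad\text{for all distinct }X,Y\subseteq S.\tag{2}$$

Among the splittings of height $h(s)$, choose one with the fewest best pairs. Let $D$ be the union of the sets $A\oplus B$ over all best pairs $(A,B)$.

**Claim 1.** *For each $e\in D$ there are best pairs $(A,B)$ and $(A',B')$ with $e\in A-B$ and $e\in B'-A'$.*

*Proof.* A best pair of at least one of the two kinds exists. Suppose, by symmetry, that only the first kind does. Decrease $s_1(e)$ and increase $s_2(e)$ by $\delta>0$. No best pair gains value, and at least one loses. For small $\delta$, all other pairs stay below $h(s)$. Hence either the height or the number of best pairs drops, a contradiction. □

**Claim 2.** $D=\varnothing$.

*Proof.* Form a bipartite multigraph whose left vertices are the distinct values of $s_1$ on $D$ and whose right vertices are the distinct values of $s_2$ on $D$. Each $e\in D$ is an edge joining $s_1(e)$ on the left to $s_2(e)$ on the right. Thus $s(e)$ is the sum of the two ends of $e$.

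Given $e\in D$, take the pairs of Claim 1. As $e\in A-A'$, Lemma 1(a) gives $f\in A'-A$ with $s_1(f)=s_1(e)$. Both $(A,B)$ and $(A',B)$ are best, and $f$ lies in $A\oplus B$ or in $A'\oplus B$, so $f\in D$. Hence there is a second edge at the left end of $e$. As $e\in B'-B$, the same argument gives a second edge at its right end.

So every degree is at least two, and if $D\ne\varnothing$ there is an even cycle, possibly of length two. Put its edges alternately into $X$ and $Y$. Then $s(X)$ and $s(Y)$ both equal the sum of the vertices of the cycle, contrary to (2). □

A best pair therefore has the form $(A,A)$, and $h(s)=s(A)\le\mu(s)$. This proves Lemma 2. □

**Theorem 1** (Frank [3]). *A set $I\in\mathcal I_{12}^k$ is $s$-maximal in $\mathcal I_{12}^k$ if and only if $s$ has a splitting for which $I$ is $s_i$-maximal in $\mathcal I_i^k$ for $i=1,2$. For integral $s$, the splitting can be taken integral.*

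*Proof.* Given such a splitting, every $J\in\mathcal I_{12}^k$ has $s(J)=s_1(J)+s_2(J)\le s(I)$. Conversely, let $I$ be $s$-maximal and take a splitting of least height. By Lemma 2 the pair $(I,I)$ is best, as required. If $s$ is integral, then $\lfloor s_1\rfloor+\lceil s_2\rceil=s$, and this splitting also works by Lemma 1(b). □

*Remark.* Several ingredients have precedents. Minimizing over splittings is the starting point of [4], and the rounding is the familiar one for bipartite vertex covers. The degree argument in Claim 2 is a dual counterpart of the count in [8]. Generic weights are used to exclude cycles of ties by Hsu et al. [7, Lemma 4.7], and a similar bipartite graph describes transversality of tropical linear spaces [12]. Paes Leme and Wong [9] obtain tie-free market prices when the optimal allocation is unique. Both [7] and [9] work with markets where equilibrium prices, the analogue of the desired splitting, are already known to exist. What this note adds is that Claims 1 and 2 prove existence itself.

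## Consequences of the Theorem

Theorem 1 is now fully proved. We turn to the remaining statements of [3], for which weak duality is the only further tool.

Let $y=(y_1,y_2)$, where $y_i$ assigns numbers to the closed sets of $M_i$, and write

$$y[e]=\sum_{i}\sum_{Z\ni e}y_i(Z),\qquad c(y)=\sum_i\sum_Z y_i(Z)\,r_i(Z).$$

For an integer $k\ge0$, the following programs are dual to each other:

$$\max\{sx:\ x\ge0,\ \ x(Z)\le r_i(Z)\ \ (Z\text{ closed in }M_i,\ i=1,2),\ \ x(S)=k\},\tag{$P_k$}$$

$$\min\{c(y)+tk:\ y\ge0,\ \ t\in\mathbb R,\ \ y[e]+t\ge s(e)\ \ (e\in S)\}.\tag{$D_k$}$$

Dropping the equation $x(S)=k$ and the variable $t$ gives a second dual pair, $(P)$ and $(D)$. As in [3], a splitting yields a dual solution through its level sets.

**Lemma 3.** *If $I$ is $s$-maximal in $\mathcal I_{12}^k$, then $(D_k)$ has a feasible solution of value $s(I)$, which can be taken integral if $s$ is.*

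*Proof.* Take the splitting of Theorem 1. For each $i$, use the notation of Lemma 1 with $M_i$ and $w=s_i$. Let $q$ be the first index with $r_i(L_q)\ge k$, and put $t_i=a_q$. Starting from $y_i=0$, add $a_j-a_{j+1}$ to the variable of the closure of $L_j$, for each $j<q$. Then

$$t_i+\sum_{Z\ni e}y_i(Z)\ge s_i(e)\quad(e\in S),\qquad kt_i+\sum_Zy_i(Z)\,r_i(Z)=s_i(I).$$

The inequality follows by telescoping, and the equation from (1) and the criterion of Lemma 1. Sum over $i$ and put $t=t_1+t_2$. □

**Theorem 2** (Edmonds [1]). *The programs $(P)$ and $(D)$ have optimal solutions of equal value, and that of $(P)$ can be taken integral. If $s$ is integral, so can that of $(D)$.*

*Proof.* Let $J$ be a heaviest common independent set, and let $n=|S|$. Add to both matroids a set $N$ of $n$ new coloops of weight zero. Every old common independent set can now be padded to $n$ elements, so the maximum weight for $k=n$ is $s(J)$. Let $(y',t)$ be the solution given by Lemma 3 for the enlarged matroids.

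Define $y$ by transferring each amount $y_i'(Z)$ to the set $Z\cap S$, which is closed in $M_i$. The enlarged rank of $Z$ is $r_i(Z\cap S)+|Z\cap N|$, so

$$s(J)=c(y)+\sum_{d\in N}\bigl(y'[d]+t\bigr)\ \ge\ c(y)+n\max(t,0).$$

Indeed, each summand is at least $t$, and is at least $0$ by feasibility. Increasing $y_1(S)$ by $\max(t,0)$ now gives a feasible solution of $(D)$ of value at most $s(J)$, integral if $s$ is. By weak duality, this solution and the incidence vector of $J$ are optimal and have equal value. □

**Theorem 3** ([1, 3]). *Suppose that $(P_k)$ is feasible. Then it has an integral optimal solution, and for integral $s$ so does $(D_k)$.*

*Proof.* A feasible solution of $(P_k)$ is feasible for $(P)$. Theorem 2 with all weights $1$ therefore gives a common independent set of at least $k$ elements. So $\mathcal I_{12}^k\ne\varnothing$, and Lemma 3 with weak duality finishes the proof. □

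Let $K$ be the largest size of a common independent set, and let $\mu_k$ be the maximum weight in $\mathcal I_{12}^k$ for $0\le k\le K$. The three parts below are Edmonds' cardinality theorem, Krogdahl's inequality and the $t$-phenomenon (see [3, 6]).

**Corollary.**

(i) $K=\min_{T\subseteq S}\bigl(r_1(T)+r_2(S-T)\bigr)$.

(ii) *For $0<k<K$, we have $\mu_{k+1}-\mu_k\le\mu_k-\mu_{k-1}$.*

(iii) *For $0\le k<K$, the programs $(D_k)$ and $(D_{k+1})$ share an optimal solution.*

*Proof.* (i) Clearly $K$ is at most the minimum. Take an integral optimal solution $y$ of $(D)$ for $s\equiv1$, and let $T$ be the union of the sets $Z$ with $y_1(Z)>0$. The sets with $y_2(Z)>0$ cover $S-T$, so $r_1(T)+r_2(S-T)\le c(y)=K$.

(ii) The average of optimal solutions of $(P_{k-1})$ and $(P_{k+1})$ is feasible for $(P_k)$, whose optimum is $\mu_k$ by Theorem 3.

(iii) Put $t=\mu_{k+1}-\mu_k$. By (ii), the sequence $\mu_j-tj$ attains its maximum at both $j=k$ and $j=k+1$. Theorem 2 for the weights $s(e)-t$ gives $y\ge0$ with $y[e]+t\ge s(e)$ for all $e$ and

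$$c(y)=\mu_k-tk=\mu_{k+1}-t(k+1).$$

So $(y,t)$ is optimal for both programs. □

## References

1. J. Edmonds, Submodular functions, matroids, and certain polyhedra, *in* "Combinatorial Structures and Their Applications," pp. 69–87, Gordon and Breach, New York, 1970.
2. J. Edmonds, Matroids and the greedy algorithm, *Math. Programming* **1** (1971), 127–136.
3. A. Frank, A weighted matroid intersection algorithm, *J. Algorithms* **2** (1981), 328–336.
4. A. Frank, A quick proof for the matroid intersection weight-splitting theorem, EGRES Quick-Proof QP-2008-03, Budapest, 2008.
5. D. Gale, Optimal assignments in an ordered set: An application of matroid theory, *J. Combin. Theory* **4** (1968), 176–180.
6. H. Gröflin and A. J. Hoffman, On matroid intersections, *Combinatorica* **1** (1981), 43–47.
7. J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra, Do prices coordinate markets?, arXiv:1511.00925.
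8. L. C. Lau, R. Ravi, and M. Singh, "Iterative Methods in Combinatorial Optimization," Cambridge Univ. Press, Cambridge, 2011.
9. R. Paes Leme and S. C.-W. Wong, Computing Walrasian equilibria: Fast algorithms and structural properties, arXiv:1511.04032.
10. A. Schrijver, "Theory of Linear and Integer Programming," Wiley, Chichester, 1986.
11. A. Schrijver, "Combinatorial Optimization: Polyhedra and Efficiency," Springer, Berlin, 2003.
12. D. E. Speyer, Tropical linear spaces, *SIAM J. Discrete Math.* **22** (2008), 1527–1558.
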